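\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounding the variance of Delayed Acceptance by sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed Acceptance makes a Metropolis--Hastings step cheaper, at the price of a larger
asymptotic variance. Banterle, Grazian, Lee and Robert bounded this price by means of a
comparison lemma for reversible chains, whose usual proof involves spectral measures,
resolvents and a variational formula. We give a short, self-contained proof of their
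bound, comparison lemma included. The idea is to write the asymptotic variance as a
series of squares. Its partial sums supply explicit test functions, and the comparison
follows by expanding one more square. No operator is inverted, and no irreducibility,
aperiodicity or spectral gap is assumed. For the truncated version of the algorithm, the
constant $c^2$ improves to $c$. A two-state example shows that our constants are optimal.
\end{abstract}

\noindent{\bf Keywords:} MCMC, Delayed Acceptance, asymptotic variance, Dirichlet form,
Peskun ordering

\section{Introduction}

When the target density $\pi$ is expensive, a Metropolis--Hastings sampler spends much of
its time on proposals that it ends up rejecting. Delayed Acceptance
\citep{christen2005,banterle2015} writes the acceptance ratio as a product
$\rho_1\cdots\rho_d$ and submits the proposal to one test per factor, so that a cheap
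factor may spare the evaluation of a costly one. The resulting kernel $\tilde P$ moves
less often than the Metropolis--Hastings kernel $P$, and one needs to know how much
precision is lost.

The main theoretical result of \citet{banterle2015}, made of their Lemma~2 and
Propositions~1 and~2, answers this question. The kernel $\tilde P$ is $\pi$-reversible
and, for all $f\in L^2(\pi)$,
\begin{equation}\label{eq:main}
\Gap(\tilde P)\ge\varrho\Gap(P),\qquad
\var(f,\tilde P)\le(\varrho^{-1}-1)\var_\pi(f)+\varrho^{-1}\var(f,P).
\end{equation}
Here $\varrho=c^{d-1}$ if all factors are at least $c$ whenever their product is at least
one, and $\varrho=c^2$ for a suitably truncated version of an arbitrary factorisation.
The variance bound holds even when $P$ has no spectral gap.

Their proof compares the Dirichlet forms of the two kernels, which is the easy part. The
passage from Dirichlet forms to variances is quoted from \citet{alv2018} and goes back to
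\citet{cps1990}. The shortest account of it that we know is that of \citet{sherlock2018},
based on a variational formula for $\ip{f}{(I-P)^{-1}f}$. Since $(I-P)^{-1}f$ need not
exist, complete treatments work with $(I-\lambda P)^{-1}$ and rely on the spectral
theorem to recover the asymptotic variance as $\lambda\uparrow1$
\citep{tierney1998,av2016,salmon2026}.

Our approach is to work with the polynomials $I+\sum_{j<n}\{P^j(I+P)\}^2$ instead. Because
they are sums of squares, every sign and every limit needed in the proof can be read off
directly. The same few lines prove that the asymptotic variance exists and give the
ordering $\var(f,P)\le\var(f,\tilde P)$ of \citet{peskun1973} and \citet{tierney1998}.
Nothing is taken from the literature in proving \eqref{eq:main}. The optimal scaling
calculations of \citet{banterle2015} are a separate matter, which we do not revisit.

Section~\ref{sec:proof} contains the proof, followed by an example of equality and a
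short treatment of the counter-example of \citet{banterle2015}.
Section~\ref{sec:others} sets the argument against earlier ones and traces its
ingredients, and Section~\ref{sec:conclusion} sums up.

\section{Validation and variance bounds for Delayed Acceptance}\label{sec:proof}

In this section we first compare the Dirichlet forms of $P$ and $\tilde P$, and then turn
this comparison into \eqref{eq:main}.

\subsection{The setting}

Let $\pi(x)$ and $q(x,y)$ be target and proposal densities with respect to a
$\sigma$-finite measure on $\mathsf X$. On the set $D$ of pairs for which $\pi(x)q(x,y)$
and $\pi(y)q(y,x)$ are both positive, suppose that
\[
r(x,y):=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}=\prod_{k=1}^d\rho_k(x,y),
\]
where the factors are positive, measurable and \emph{balanced}, meaning that
$\rho_k(y,x)=\rho_k(x,y)^{-1}$. From $x$, the kernels $P$ and $\tilde P$ propose
$y\sim q(x,\cdot)$ and move there with respective probabilities
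\[
\alpha(x,y):=1\wedge r(x,y),\qquad
\tilde\alpha(x,y):=\prod_{k=1}^d\{1\wedge\rho_k(x,y)\},
\]
staying at $x$ otherwise. Outside $D$ we set $\alpha=\tilde\alpha=0$. We write
$A:=\{(x,y)\in D:r(x,y)\ge1\}$.

Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the inner product and norm of the real space
$L^2(\pi)$, and let $L^2_0(\pi)$ be the subspace of centred functions. For a
$\pi$-reversible kernel $\Pi$ with stationary chain $(X_i)_{i\ge1}$, put
\begin{gather*}
\cE_\Pi(f):=\tfrac12\,\mathbb E\big[\{f(X_1)-f(X_2)\}^2\big],\qquad
\Gap(\Pi):=\inf_{f\in L^2_0(\pi),\,\|f\|=1}\cE_\Pi(f),\\
\var(f,\Pi):=\lim_{N\to\infty}\frac1N\var\Big(\sum_{i=1}^Nf(X_i)\Big).
\end{gather*}
The operator $\Pi$ preserves $L^2_0(\pi)$, is self-adjoint by reversibility, and is a
contraction by Jensen's inequality. Expanding $\{f(X_1)\mp f(X_2)\}^2$ gives
\begin{equation}\label{eq:pos}
\ip{f}{(I-\Pi)f}=\cE_\Pi(f)\ge0,\qquad \ip{f}{(I+\Pi)f}\ge0.
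\end{equation}

\subsection{Reversibility}

As in \citet{banterle2015}, detailed balance allows us to look at pairs in $A$ only:

\begin{lem}\label{lem:forms}
The kernels $P$ and $\tilde P$ are $\pi$-reversible. If $\tilde\alpha\ge\varrho\ge0$ on
$A$, then $\varrho\,\cE_P\le\cE_{\tilde P}\le\cE_P$.
\end{lem}

\begin{proof}
Applying $1\wedge t=t(1\wedge t^{-1})$ to each factor gives
$\tilde\alpha(x,y)=r(x,y)\tilde\alpha(y,x)$ on $D$. Hence
$\tilde s(x,y):=\pi(x)q(x,y)\tilde\alpha(x,y)$ is symmetric, which is detailed balance.
The case $d=1$ gives the same for $s(x,y):=\pi(x)q(x,y)\alpha(x,y)$. On $A$ we have
$\alpha=1$, so $\varrho s\le\tilde s\le s$. These inequalities extend to $D$ by symmetry
and are trivial outside $D$. Integrate them against $\frac12\{f(x)-f(y)\}^2$.
\end{proof}

\subsection{From Dirichlet forms to asymptotic variances}

Given a $\pi$-reversible kernel $\Pi$ and $f\in L^2_0(\pi)$, define
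\begin{equation}\label{eq:g}
B_j:=\Pi^j(I+\Pi),\qquad g_n:=f+\sum_{j=0}^{n-1}B_j^2f\in L^2_0(\pi).
\end{equation}
The functions $g_n$ stand in for a solution of $(I-\Pi)g=2f$, whether or not there is one:

\begin{lem}\label{lem:squares}
The limit $\var(f,\Pi)$ exists in $[0,\infty]$ and equals $\sum_{j\ge0}\|B_jf\|^2$.
Moreover,
\begin{enumerate}
\item[(a)] $\ip{f}{g_n}$ increases to $\|f\|^2+\var(f,\Pi)$;
\item[(b)] $\cE_\Pi(g_n)\le2\ip{f}{g_n}$;
\item[(c)] if $\var(f,\Pi)<\infty$, then $(I-\Pi)g_n\to2f$ in $L^2(\pi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma_k:=\ip{f}{\Pi^kf}$ and
$V_N:=\var(\sum_{i=1}^Nf(X_i))=\sum_{i,l=1}^N\gamma_{|i-l|}$. Since
$\|B_jf\|^2=\gamma_{2j}+2\gamma_{2j+1}+\gamma_{2j+2}$, we have for $n\ge1$
\[
\tfrac12(V_{2n+1}-V_{2n-1})=\gamma_0+2\sum_{k=1}^{2n-1}\gamma_k+\gamma_{2n}
=\sum_{j<n}\|B_jf\|^2 .
\]
Averaging over $n$ shows that $V_N/N\to\sum_{j\ge0}\|B_jf\|^2$ along odd $N$, and hence
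along all $N$ because $|V_{N+1}^{1/2}-V_N^{1/2}|\le\|f\|$. As
$\ip{f}{g_n}=\|f\|^2+\sum_{j<n}\|B_jf\|^2$, (a) follows.

The terms $(I-\Pi)B_j^2=(\Pi^{2j}-\Pi^{2j+2})(I+\Pi)$ telescope, so that
\[
e_n:=2f-(I-\Pi)g_n=\Pi^{2n}(I+\Pi)f=\Pi^nB_nf .
\]
With $u:=\Pi^nf$, self-adjointness and \eqref{eq:pos} give (b):
\[
2\ip{f}{g_n}-\cE_\Pi(g_n)=\ip{e_n}{g_n}
=\ip{u}{(I+\Pi)u}+\sum_{j<n}\ip{B_ju}{(I+\Pi)B_ju}\ge0 .
\]
Finally $\|e_n\|^2\le\|B_nf\|^2$, and the terms of a convergent series tend to zero,
whence (c).
\end{proof}

The comparison inequality of \citet[Lemma~32]{alv2018}, quoted as Lemma~3 by
\citet{banterle2015}, now comes from a single square:

\begin{lem}\label{lem:compare}
Let $\Pi_1,\Pi_2$ be $\pi$-reversible, with $\cE_{\Pi_2}\ge\varrho\,\cE_{\Pi_1}$ on
$L^2_0(\pi)$ for some $\varrho>0$. Then, for all $f\in L^2_0(\pi)$,
\[
\varrho\,\{\|f\|^2+\var(f,\Pi_2)\}\le\|f\|^2+\var(f,\Pi_1).
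\]
\end{lem}

\begin{proof}
Call the right-hand side $W$; we may assume that it is finite. Let $g_n$ and $h_m$ be the
functions \eqref{eq:g} for $\Pi_1$ and $\Pi_2$ respectively. By (a) and (b),
$\cE_{\Pi_1}(g_n)\le2W$ and
$\varrho\,\cE_{\Pi_1}(h_m)\le\cE_{\Pi_2}(h_m)\le2\ip{f}{h_m}$. Therefore
\[
0\le\cE_{\Pi_1}(g_n-\varrho h_m)
\le2W-2\varrho\ip{(I-\Pi_1)g_n}{h_m}+2\varrho\ip{f}{h_m}.
\]
Letting $n\to\infty$ with $m$ fixed, (c) yields $\varrho\ip{f}{h_m}\le W$. Now let
$m\to\infty$ and use (a).
\end{proof}

We can return to Delayed Acceptance, under the assumption of \citet{banterle2015}:

\begin{condition}\label{cond}
For some $c\in(0,1]$, each factor satisfies $\rho_k\ge c$ on $A$.
\end{condition}

\begin{prop}\label{prop:main}
For every factorisation and every $f\in L^2(\pi)$, $\var(f,P)\le\var(f,\tilde P)$. The
bounds \eqref{eq:main} hold whenever $\tilde\alpha\ge\varrho>0$ on $A$. In particular,
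under Condition~\ref{cond} they hold with $\varrho=c^{d-1}$.
\end{prop}

\begin{proof}
Centre $f$, so that $\|f\|^2=\var_\pi(f)$. The gap bound is immediate from
Lemma~\ref{lem:forms}. The two variance inequalities are Lemma~\ref{lem:compare} applied
to $\cE_P\ge\cE_{\tilde P}$ and to $\cE_{\tilde P}\ge\varrho\,\cE_P$. On $A$, at most
$d-1$ factors are smaller than one, so Condition~\ref{cond} gives
$\tilde\alpha\ge c^{d-1}$ there.
\end{proof}

\subsection{Truncation of an arbitrary factorisation}

Let $r=\prod_{k=1}^d\tilde\rho_k$ be any balanced factorisation with $d\ge2$, let
$c\in(0,1]$, and put $b:=c^{1/(d-1)}$. The modification proposed by \citet{banterle2015}
uses the factors
\begin{equation}\label{eq:trunc}
\rho_k:=b^{-1}\wedge(b\vee\tilde\rho_k)\quad(k<d),\qquad
\rho_d:=r\Big/\prod_{k<d}\rho_k .
\end{equation}
These are balanced, because truncation to $[b,b^{-1}]$ commutes with $t\mapsto t^{-1}$.

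\begin{prop}\label{prop:trunc}
For the factors \eqref{eq:trunc}, the bounds \eqref{eq:main} hold with $\varrho=c$, and
also with $\varrho=c^2$.
\end{prop}

\begin{proof}
On $A$ we have $\rho_d\ge\prod_{k<d}\rho_k^{-1}$, so
$1\wedge\rho_d\ge\prod_{k<d}(1\wedge\rho_k^{-1})$. Thus
\[
\tilde\alpha\ge\prod_{k<d}(1\wedge\rho_k)(1\wedge\rho_k^{-1})
=\prod_{k<d}(\rho_k\wedge\rho_k^{-1})\ge b^{d-1}=c\ge c^2
\]
on $A$, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{remark}
For $d=2$, the corresponding inequality $\tilde\alpha\ge c\alpha$ appears in
\citet[Section~4.1]{sherlocklee2017}.
\end{remark}

This completes the proof of the main result. The next two subsections are complements.

\subsection{Example: equality on two states}

Take $\mathsf X=\{0,1\}$, $\pi=(1/3,2/3)$, $q\equiv1/2$ and $t\in(0,1]$. Set
$\rho_k(0,1)=t$ for $k<d$ and $\rho_d(0,1)=2t^{1-d}$; balance determines the other
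values. Then $\Gap(P)=3/4$ and $I-\tilde P=t^{d-1}(I-P)$. On the line $L^2_0(\pi)$, each
$\Pi\in\{P,\tilde P\}$ acts as multiplication by $1-\Gap(\Pi)$, and summing the series of
Lemma~\ref{lem:squares} gives
\[
\|f\|^2+\var(f,\Pi)=2\|f\|^2/\Gap(\Pi).
\]
Both bounds in \eqref{eq:main} are therefore equalities for $\varrho=t^{d-1}$. When
$t=c$, Condition~\ref{cond} holds, since $(1,0)\notin A$. When $t=b$, the truncation
\eqref{eq:trunc} leaves the factors unchanged. So neither $c^{d-1}$ in
Proposition~\ref{prop:main} nor $c$ in Proposition~\ref{prop:trunc} can be increased.

\subsection{Counter-example: a surrogate with light tails}

\citet[Proposition~3]{banterle2015} show what can go wrong without control of the
factors. They take $\pi=\mathcal N(0,1)$, a Gaussian random walk proposal and the
surrogate $\mathcal N(0,\sigma^2)$, so that
\[
\rho_1(x,x+z)=\exp\Big\{-\frac{z(2x+z)}{2\sigma^2}\Big\},\qquad
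\rho_2(x,x+z)=\exp\Big\{\frac{(1-\sigma^2)z(2x+z)}{2\sigma^2}\Big\}.
\]
Like them, we use Theorem~5.1 of \citet{rt1996}: a $\phi$-irreducible kernel $\Pi$ whose
invariant law $\pi$ is not a point mass, and for which the $\pi$-essential supremum of the
measurable function $\Pi(x,\{x\})$ is one, is not geometrically ergodic. Dominated
convergence can replace their explicit estimates.

\begin{prop}
If $\sigma<1$, this kernel $\tilde P$ is not geometrically ergodic.
\end{prop}

\begin{proof}
As $x\to+\infty$, $\rho_1(x,x+z)\to0$ if $z>0$ and $\rho_2(x,x+z)\to0$ if $z<0$. By
dominated convergence,
$1-\tilde P(x,\{x\})=\int q(0,z)\,\tilde\alpha(x,x+z)\,\dd z\to0$. Every half-line has
positive $\pi$-mass, and $\tilde P$ is Lebesgue-irreducible because $q\tilde\alpha>0$, so
the quoted theorem applies.
\end{proof}

\section{Relation with other proofs}\label{sec:others}

\subsection{Sums of squares and resolvents}

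On a general state space, the established route to Lemma~\ref{lem:compare} has three
steps:
\begin{enumerate}
\item represent the autocovariances by a spectral measure $\nu_f$, and pass to the limit
under the integral to get $\var(f,\Pi)=\int\frac{1+t}{1-t}\,\nu_f(\dd t)$
\citep{kv1986};
\item invert $I-\lambda\Pi$ for $\lambda<1$, and pass to a second limit under the integral
to get $2\ip{f}{(I-\lambda\Pi)^{-1}f}\to\|f\|^2+\var(f,\Pi)$ \citep{tierney1998};
\item compare the inverses, by a variational formula \citep{cps1990,av2016} or by showing
that inversion reverses the order of positive operators.
\end{enumerate}
\citet{salmon2026} write out all three steps for $\varrho=1$. \citet{sherlock2018}
concentrates on the third, proving the variational formula when $(I-\Pi)^{-1}f$ exists
and sketching the regularisation in a footnote.

Lemma~\ref{lem:squares} replaces the first two steps by two finite algebraic identities,
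and the display in the proof of Lemma~\ref{lem:compare} replaces the third. Negative
spectrum and periodicity need no separate treatment. Elementary proofs of Peskun's
ordering were already available on finite state spaces, by a probabilistic construction
\citep{neal2004} and by diagonalisation \citep{nealrosenthal2025}.

\subsection{Origin of the ingredients}

Grouping adjacent autocovariances to obtain nonnegative terms is the idea behind the
initial sequence estimators of \citet{geyer1992}. The series in Lemma~\ref{lem:squares}
is equivalent to the formula of \citet{kv1986}, through
$\frac{1+t}{1-t}=\sum_{j\ge0}t^{2j}(1+t)^2$, and \citet[Section~2.4]{alpw2022} bound
asymptotic variances through the closely related series $\sum_j\|\Pi^jf\|^2$. Partial
sums of $\sum_k\Pi^kf$ are a classical substitute for solutions of the Poisson equation;
see for instance \citet{mw2000}. The square in Lemma~\ref{lem:compare} is the one that
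underlies the variational formula used by \citet{cps1990}. Our contribution is to notice
that the particular sums \eqref{eq:g} have properties (a), (b) and (c) at once, so that
the comparison can be carried out on them directly.

\section{Conclusion}\label{sec:conclusion}

The variance and spectral gap bounds for Delayed Acceptance follow from detailed balance
and from the positivity of $I-\Pi$ and $I+\Pi$. The proof covers every square-integrable
function, requires no ergodicity assumption and gives optimal constants. Since
Lemmas~\ref{lem:squares} and~\ref{lem:compare} concern arbitrary reversible kernels, they
may also serve wherever else a Peskun-type comparison is needed.

\end{document}
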